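# Localization Around Coverage Holes: Four Beacons Suffice for One-Sided Springs When the Holes Are Round and Separated

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many beacons the modified mass-spring optimization (MMSO) of Tran and Nguyen needs to localize a sensor network by itself in a field with coverage holes. MMSO only pulls together linked nodes that are drawn farther apart than the radio range $r$. We study its zero-force states in a unit square where every point outside the holes is within $\delta$ of a node, and we put $\epsilon=r+\delta/r$. First, suppose that the holes are discs, at least $10r$ apart and at least $\mu$ from the border, with $20\epsilon\le\mu\le1/4$. Then four corner beacons force every sensor to within $O(\sqrt{(\epsilon/\mu)\log(1/r)})$ of its true position, whatever the number, sizes and positions of the holes. Second, in a fixed field of this kind, the error is $O(\epsilon)$ at any fixed distance from the border and the holes. Third, hop-count vectors cannot achieve this. There are fields with $4n$ round holes where, once $r$ and $\delta/r^2$ are small, any set of fewer than $n$ beacons leaves two distant sensors with the same vector. Finally, no other convex shape behaves like the disc: $3n$ suitably placed congruent holes of that shape force MMSO to use at least $n$ beacons to exclude wrong zero-force states.**

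***Index Terms*— Sensor networks, range-free localization, coverage holes, mass-spring optimization, equilibrium stress**

## I. Introduction

Sensors without ranging hardware must infer their positions from connectivity and from a few beacons whose positions are known. The usual approach treats the hop count to a beacon as a measure of distance. Coverage holes are its main difficulty, because shortest paths bend around them.

For fields without holes, the approach is well understood. For $N$ random nodes in a square, Karbasi and Oh [1] prove that HOP-TERRAIN with three beacons has error $O(\sqrt{\log N/N}/r)+o(1)$, even with random link failures. Dani et al. [2] obtain finer estimates by also counting common neighbors. Fields with holes have been handled by stitching local maps [3], by correcting paths along detected hole boundaries [4], and by ordinal embedding [5]. These methods use more of the graph than hop counts to beacons.

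Tran and Nguyen [6] proposed LSVM, which applies support vector machines to a sensor's vector of hop counts. They tested it on fields with circular holes and found that the holes had little effect. As an optional last step, they added MMSO, a one-sided version of the spring relaxation in [7]. A spring of MMSO pulls when its link is drawn longer than $r$, and it never pushes. Nothing in this rule appears to stop a network from crumpling into its holes.

In this paper, we ask how much of the work the springs can do alone. *How many beacons make every zero-force state of MMSO accurate, and how does this number compare with what hop-count vectors need?* We assume that (R1) the field is a square whose holes contain no sensors but do not block radio signals, (R2) two nodes are linked exactly when they are within the known range $r$, and (R3) the nodes are dense outside the holes. We make no assumption on their distribution. The answer depends on the shape of the holes.

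- For round holes that are $10r$ apart and clear of the border, four corner beacons suffice. The error bound does not involve the holes' number, which may be of order $r^{-2}$ (Theorem 3.5).
- In a fixed round field, interior sensors have error $O(r+\delta/r)$. This recovers, in the presence of holes, the order obtained in [1] without them (Theorem 3.6).
- On some round fields, every method that sees a sensor only through its hop counts to the beacons needs a number of beacons linear in the number of holes (Theorem 4.2). This includes LSVM with any kernel.
- For every convex shape other than the disc, some fields make MMSO need linearly many beacons as well (Theorem 4.4).

The zero-force states are the feasible points of the convex program of Doherty et al. [8], so our results on MMSO also apply to that program.

The closest earlier work is in rigidity theory. Connelly [9] showed that a pinned cable net with a positive equilibrium stress cannot move. Connelly and Gortler [10] proved the rigidity of a pinned polygonal membrane whose holes lift to faces of a convex polytope, and gave a placement of holes that flexes. Power diagrams [11] supply such a lifting for disjoint discs. We therefore regard bare convergence in a fixed round field as a consequence of known ideas. Those ideas give no error rate, and their cables are long segments, whereas a network constrains only single hops. Our main tool is an exact equilibrium stress on segments of one fixed length, whose total weight is bounded independently of the holes. To our knowledge, this stress, the two error bounds and the two lower bounds on the number of beacons are new.

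Section II reviews MMSO. Section III constructs the stress and analyzes the error. Section IV proves the lower bounds, and Section V concludes.

## II. Mass-Spring Optimization with One-Sided Springs

A *layout* assigns a point $p(S)$ to each node $S$, with $p(S)=S$ for every beacon. We identify nodes with their true positions, so the error of $S$ is $|p(S)-S|$. The energy of a layout is

$$E(p)=\frac12\sum_{\text{links }\{S,T\}}\big(|p(S)-p(T)|-r\big)_+^2 .$$

The resultant force of [6, Eq. (21)] on $S$ is $F(S)=-\partial E/\partial p(S)$. Let $m(S)\ge1$ be the number of neighbors of $S$.

*Algorithm 2.1 (MMSO without acceptance test):*

1) Start with each non-beacon node anywhere in the unit square.
2) Simultaneously move each non-beacon node $S$ by $F(S)/(2m(S))$.
3) Repeat Step 2.

The version in [6] also rejects some moves by a local energy test. We omit the test, which does not affect the set of zero-force states.

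Call a layout *$\kappa$-slack* if every link is drawn with length at most $(1+\kappa)r$. The nodes can check this condition locally.

*Lemma 2.1 (Rest States):* The forces on all non-beacon nodes vanish exactly when the layout is $0$-slack. If there are $L$ links and $\kappa>0$, Algorithm 2.1 gives a $\kappa$-slack layout at every round $t\ge8L/(\kappa r)^2$.

*Proof:* The function $\frac12(|y|-r)_+^2$ is convex and has a 1-Lipschitz gradient. Hence $E$ is convex, and its critical points are its minimizers. The minimum is $0$, attained by the true layout $p^*$. This proves the first claim.

Put $\|q\|^2=\sum_S2m(S)|q(S)|^2$. Since $\sum_{\text{links}}|q(S)-q(T)|^2\le\|q\|^2$, the algorithm is unit-step gradient descent on a convex function that is 1-smooth in this norm. The standard bound [12, Theorem 3.1] gives $E(p_t)\le\|p_0-p^*\|^2/(2t)\le4L/t$. So no link is longer than $r+\sqrt{8L/t}$. ■

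## III. Localization with Four Beacons

### A. Network model

Let $Q=[0,1]^2$. The *holes* are finitely many open convex sets with disjoint closures in the interior of $Q$. The *field* $\Omega$ is $Q$ with the holes removed. It is *round* if the holes are discs $B(c_i,\rho_i)$. The nodes form a finite subset of $\Omega$, and every point of $\Omega$ is within $\delta$ of a node. Two nodes are linked when their distance is at most $r$.

Throughout this section, $p$ is a $\kappa$-slack layout and

$$\epsilon=\kappa+r+\delta/r .$$

We assume the following.

- (A1) The four corners of $Q$ are beacons.
- (A2) The field is round. The holes are at distance at least $10r$ from each other and at least $\mu$ from $\partial Q$.
- (A3) $20\epsilon\le\mu\le1/4$.

The letter $C$ denotes absolute constants. We write $e_\theta=(\cos\theta,\sin\theta)$, $s=r-2\delta$ and $\eta=7\epsilon$.

For $x\in\Omega$, let $f(x)$ be the value of $p$ at the node nearest to $x$, with ties broken in a fixed order. Put $u(x)=f(x)-x$. Our goal is to bound $u$.

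If $x,y\in\Omega$ and $|x-y|\le s$, their nearest nodes are equal or linked. Thus $|f(x)-f(y)|\le(1+\kappa)r\le(1+3\epsilon)s$. If the segment $xy$ lies in $\Omega$, cutting it into $\lceil|x-y|/s\rceil$ pieces gives

$$|f(y)-f(x)|\le|y-x|+\eta, \tag{1}$$

and consequently

$$(u(y)-u(x))\cdot(y-x)\le\eta\,|y-x|. \tag{2}$$

A *cable* is a pair $x,y\in\Omega$ with $|x-y|=s$. For a cable, put

$$\Delta=\frac{u(y)-u(x)}{s},\qquad g=\Delta\cdot\frac{y-x}{s}.$$

Expanding $|f(y)-f(x)|^2\le(1+3\epsilon)^2s^2$ gives

$$|\Delta|^2+2g\le\eta . \tag{3}$$

*Lemma 3.1 (The Border):* If $x\in Q$ and $0<x_2\le\mu$, then $u_2(x)\le\eta/x_2$. The symmetric statements hold along the other three sides. On $\partial Q$ we have $|u|^2\le2\eta$.

*Proof:* The segments from $x$ to the corners $O=(0,0)$ and $O'=(1,0)$ lie in $\Omega$, and $u(O)=u(O')=0$. Apply (2) to both and add with weights $1-x_1$ and $x_1$. This gives

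$$x_2u_2(x)\le\eta\big((1-x_1)|x-O|+x_1|x-O'|\big)\le\eta\big(2x_1(1-x_1)+x_2\big)\le\eta .$$

If $x_2=0$, then

$$|u(x)|^2=(1-x_1)|f(x)-O|^2+x_1|f(x)-O'|^2-x_1(1-x_1).$$

By (1), this is at most $\eta+\eta^2\le2\eta$. ■

### B. Stress model

A loop of thread in a soap film becomes a circle when the film inside it is broken. The tension of the thread then balances the film. We imitate this with cables of length $s$.

Let $Q'=[\mu/2,1-\mu/2]^2$. For $\lambda\in\{1,3\}$, put $a_i=\rho_i+\lambda r$ and $A_\lambda=Q'\setminus\bigcup_iB(c_i,a_i)$. The *collar* of hole $i$ is the set of points $x$ whose distance $t=|x-c_i|$ satisfies $a_i<t<a_i+s$. By (A2) and (A3), the collars are disjoint and lie in $A_\lambda$.

For $x$ in this collar, let $n=(x-c_i)/t$. The directions $e_\theta$ with $x+se_\theta\in B(c_i,a_i)$ form an arc centered at $-n$. Its half-angle $\psi$ satisfies

$$\cos\psi=\frac{t^2+s^2-a_i^2}{2ts}.$$

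Let $x^+$ and $x^-$ be the rotations of $x$ about $c_i$ by $\pm\alpha$, where $2t\sin(\alpha/2)=s$. Define a measure $\nu_\lambda$ on cables as the sum of two parts.

- The *film* consists of the cables $(x,x+se_\theta)$ with both ends in $A_\lambda$, with weight $\frac12\,dx\,d\theta$.
- The *hoops* consist of the cables $(x,x^+)$ with $x$ in a collar, with weight $w\,dx$, where $w=(2t/s)\sin\psi$.

*Lemma 3.2 (Equilibrium):* For $\lambda\in\{1,3\}$,

$$\int\big(|\Delta|^2+|g|\big)\,d\nu_\lambda\le C\epsilon/\mu . \tag{4}$$

*Proof:* The film has mass at most $\pi$. The hoops of hole $i$ have mass at most $4\pi(a_i+s)^2\le16\pi a_i^2$. The discs $B(c_i,a_i)$ are disjoint and lie in $Q$, so the total mass of $\nu_\lambda$ is at most $20$.

The film is invariant under exchanging the ends of a cable. Therefore

$$\int_{\text{film}}g\,d\nu_\lambda=-\frac1s\int_{A_\lambda}u\cdot G\,dx,\qquad G(x)=\int_{\{\theta:\,x+se_\theta\in A_\lambda\}}e_\theta\,d\theta .$$

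Let $G^0(x)$ be the same angular integral with $Q'$ in place of $A_\lambda$. Then $G=G^0+2\sin\psi\;n$ in the collars, and $G=G^0$ almost everywhere else.

On the hoops, $w$ depends only on $t$, and $2x-x^+-x^-=(s^2/t)\,n$. A rotation of the integration variable gives

$$\int_{\text{hoops}}g\,d\nu_\lambda=\int_{\text{collars}}w\;u\cdot\frac{2x-x^+-x^-}{s^2}\,dx=\frac1s\int_{\text{collars}}2\sin\psi\;u\cdot n\,dx .$$

The contributions of the holes cancel exactly, leaving

$$-\int g\,d\nu_\lambda=\frac1s\int_{A_\lambda}u\cdot G^0\,dx .$$

By the symmetry $\theta\mapsto-\theta$, the component $G^0_2$ vanishes unless $x$ is within $s$ of the bottom or top of $Q'$. Near the bottom we have $0\le G_2^0\le2$, and Lemma 3.1 gives $u_2\le2\eta/\mu$. The other three sides are symmetric, and each of the four strips has area at most $s$. Hence

$$-\int g\,d\nu_\lambda\le16\eta/\mu .$$

Integrating (3) now gives $\int|\Delta|^2d\nu_\lambda\le20\eta+32\eta/\mu$. Inequality (3) also gives $g\le\eta/2$, so $|g|=2g_+-g\le\eta-g$. Therefore $\int|g|\,d\nu_\lambda\le20\eta+16\eta/\mu$. ■

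### C. Error analysis

Inequality (4) controls differences of $u$ at one distance only, and only outside the holes. We first convert it into a gradient bound and then extend that bound across the holes.

Let $Q''=[\mu/2+2r,\,1-\mu/2-2r]^2$. Let $U$ be the set of points of $Q''$ at distance at least $3r$ from every hole. The disc of radius $2r$ about any point of $U$ lies in $A_1$.

*Lemma 3.3 (Smoothing):* There is a $C^1$ map $v$ on $U$ such that $v(x)$ is an average of $u$ over points within $2r$ of $x$, and

$$\int_U\Big(|\nabla v|^2+|\mathrm{sym}\nabla v|+\frac{|u-v|^2}{s^2}\Big)dx\le C\epsilon/\mu . \tag{5}$$

*Proof:* Let $Z(\theta)$ be the integral over $x$ of $|\Delta|^2+|g|$ for the cables $(x,x+se_\theta)$ with both ends in $A_1$. By (4) and averaging, there are unit vectors $d_1,d_2,d_3$, at successive angles $\pi/3$, whose three values of $Z$ sum to at most $C\epsilon/\mu$. Define

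$$v(x)=\int_{[-1/2,1/2]^3}u\big(x+s(t_1d_1+t_2d_2+t_3d_3)\big)\,dt .$$

This is a convolution with a box spline. The kernel is Lipschitz, is bounded by $C/s^2$, and is supported within $3s/2$ of the origin. In particular, $v$ is $C^1$.

The derivative $\partial_{d_j}v(x)$ is an average of $\Delta$ over translates of a cable in direction $d_j$. Likewise, $d_j\cdot\partial_{d_j}v(x)$ is an average of $g$. Jensen's inequality and Fubini's theorem give

$$\sum_j\int_U\big(|\partial_{d_j}v|^2+|d_j\cdot\partial_{d_j}v|\big)\le C\epsilon/\mu .$$

The vectors $d_j$ span the plane, and the matrices $d_jd_j^{T}$ span the symmetric matrices. This bounds the first two terms of (5).

The sum of two independent uniform unit vectors has density $1/(\pi^2|y|\sqrt{4-|y|^2})\ge1/(2\pi^2)$ on $|y|<2$. Comparing this density with the kernel, we obtain

$$|u(x)-v(x)|^2\le C\iint|u(x+se_\theta+se_{\theta'})-u(x)|^2\,d\theta\,d\theta' .$$

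Split the difference at $x+se_\theta$. Both parts are differences along film cables of $\nu_1$. Integrating over $U$ and using (4) bounds the third term. ■

*Lemma 3.4 (Filling the Holes):* There is a map $\tilde v\in H^1(Q'')$ that equals $v$ at distance at least $3.5r$ from the holes and satisfies $\int_{Q''}|\nabla\tilde v|^2\le C\epsilon/\mu$.

*Proof:* We use the hoops of $\nu_3$, so $a_i=\rho_i+3r$. The half-collars $a_i<t<a_i+s/2$ are disjoint and lie in $U$. On them,

$$0<\cos\psi\le\frac{t-a_i}{s}+\frac{s}{2t}\le\frac23 ,$$

so $w\ge t/s$. Let $J_i$ be the integral over the $i$th half-collar of

$$|\nabla v|^2+\frac{|u-v|^2}{s^2}+\frac ts\cdot\frac{|u(x^+)-u(x)|^2}{s^2}.$$

By (4) and (5), $\sum_iJ_i\le C\epsilon/\mu$.

Choose a circle of radius $t=t_i$ in the half-collar along which this expression has integral at most $2J_i/s$. Let $\hat u_l,\hat v_l$ be the Fourier coefficients of $u,v$ on that circle. By Parseval's identity, each of the three quantities

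$$\frac st\sum_ll^2|\hat v_l|^2,\qquad\frac ts\sum_l|\hat u_l-\hat v_l|^2,\qquad\frac{t^2}{s^2}\sum_l|e^{\mathrm il\alpha}-1|^2|\hat u_l|^2$$

is at most $J_i/\pi$.

The first quantity bounds $\sum_{|l|>t/s}|l||\hat v_l|^2$. For $|l|\le t/s$, note that $s/t\le\alpha\le\pi s/(2t)$, so $|e^{\mathrm il\alpha}-1|\ge(2/\pi)|l|s/t$. Also,

$$|l||\hat v_l|^2\le2l^2|\hat u_l|^2+2(t/s)|\hat u_l-\hat v_l|^2 .$$

The second and third quantities therefore bound the remaining frequencies, and $\sum_l|l||\hat v_l|^2\le CJ_i$.

The harmonic extension of $v$ into $B(c_i,t_i)$ has Dirichlet integral $2\pi\sum_l|l||\hat v_l|^2$. Define $\tilde v$ as this extension in each such disc and as $v$ elsewhere. Summing over the holes proves the lemma. ■

*Theorem 3.5 (Localization Error):* Under (A1)–(A3), every $\kappa$-slack layout satisfies

$$\max_S|p(S)-S|\le C\sqrt{\frac\epsilon\mu\,\log\frac1r},$$

where $C$ is an absolute constant.

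*Proof:* By Lemma 3.1, $v_2\le2\eta/\mu$ on the bottom side of $Q''$ and $v_2\ge-2\eta/\mu$ on its top side. Integrate $\partial_2\tilde v_2$ along vertical lines and use Lemma 3.4. The mean of $\tilde v_2$ over $Q''$ is then at most $C\sqrt{\epsilon/\mu}$ in absolute value. The same holds for $\tilde v_1$.

Let $\bar v$ be the mean of $\tilde v$. On the square $Q''$, whose side is at least $1/2$, we have [13, Lemma 7.16]

$$|\tilde v(x)-\bar v|\le C\int_{Q''}\frac{|\nabla\tilde v(y)|}{|x-y|}\,dy\quad\text{for almost all }x.$$

Average this over a disc $B(z,r/2)\subset Q''$. The averaged kernel is at most $C/\max(r,|y-z|)$, whose $L^2$ norm is at most $C\sqrt{\log(1/r)}$. By Cauchy–Schwarz, the mean of $\tilde v$ over the disc has size at most $CM$, where $M=\sqrt{(\epsilon/\mu)\log(1/r)}$.

Now take $x\in\Omega\cap Q''$. If $x$ is at distance less than $5r$ from a hole, move it radially outward to distance $5r$. Otherwise, move it by at most $r/2$ in each coordinate, away from $\partial Q''$. In both cases we can reach, along a segment in $\Omega$, a point $z$ such that $B(z,r/2)$ lies in $Q''$ at distance at least $3.5r$ from the holes. On this disc, $\tilde v=v$. By (1) and the averaging property of $v$, the values of $v$ there are within $C\epsilon$ of $u(x)$. Hence $|u(x)|\le CM$.

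Finally, let $x$ lie outside $Q''$ and off $\partial Q$. The ray from $x$ in any of the four axis directions $e$ reaches a point $y\in\partial Q\cup\partial Q''$ before meeting a hole. We have $|u(y)|\le CM$, by the previous paragraph or by Lemma 3.1. By (2), $-u(x)\cdot e\le\eta+|u(y)|$. The four directions together give $|u(x)|\le CM$. ■

### D. Improving the bound in the interior

So far we have not used the bound on $\mathrm{sym}\nabla v$ in (5). It removes the square root, at the price of a constant that depends on the field.

*Theorem 3.6 (Interior Error):* Fix a round field $\Omega$ and $\tau>0$. There are $\epsilon_0>0$ and $C'$, depending only on $\Omega$ and $\tau$, with the following property. If the corners are beacons and $\epsilon\le\epsilon_0$, then in every $\kappa$-slack layout each sensor at distance at least $\tau$ from $\partial\Omega$ has error at most $C'\epsilon$.

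*Proof:* Here $C'$ may change from line to line. Fix $\mu\le\min(\tau/2,1/4)$, no larger than the distance from the holes to $\partial Q$. Fix $\sigma\le\mu/5$ so small that the closed discs of radii $\rho_i+\sigma$ about the $c_i$ are disjoint. Let $W$ be the square $(3\mu/5,1-3\mu/5)^2$ with these discs removed. For small $\epsilon_0$, (A2) and (A3) hold and $W\subset U$.

We use the $L^1$ Korn–Poincaré inequality [14, Theorem 3.1]. On a bounded connected Lipschitz domain $W$, it provides a map $z(x)=b+\omega(-x_2,x_1)$ with

$$\|v-z\|_{L^1(W)}\le C(W)\,\|\mathrm{sym}\nabla v\|_{L^1(W)} .$$

By (5), the right side is at most $C'\epsilon$.

On the strip $3\mu/5<x_2<4\mu/5$ of $W$, Lemma 3.1 gives $v_2\le2\eta/\mu$. On the corresponding top strip it gives $v_2\ge-2\eta/\mu$. The function $z_2=b_2+\omega x_1$ does not depend on $x_2$. So the bottom strip bounds the integral of its positive part by $C'\epsilon$, and the top strip bounds that of its negative part. Thus $|b_2|+|\omega|\le C'\epsilon$, and similarly $|b_1|\le C'\epsilon$. Since $|u-v|\le C\epsilon$ on $W$ by (1), we obtain $\|u\|_{L^1(W)}\le C'\epsilon$.

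Let $x\in\Omega$ be at distance at least $\tau$ from $\partial\Omega$, with $u(x)\ne0$. Then $B(x,\tau/2)\subset W$. For every $y$ in this disc such that $y-x$ is within angle $\pi/3$ of $-u(x)$, inequality (2) gives $|u(x)|/2\le\eta+|u(y)|$. Averaging over these $y$ completes the proof. ■

For $N$ uniform random nodes in a fixed round field, $\delta=O(\sqrt{\log N/N})$ with high probability. With $r=(\log N/N)^{1/4}$ and $\kappa\le r$, interior sensors are therefore located to within a bounded number of radio ranges.

Neither exponent of $\epsilon$ can be improved when $\kappa\ge r+\delta/r$. Put $\phi(x)=\min(x_1,1-x_1)$. The maps

$$x\mapsto\big(x_1,\max(x_2,\sqrt\kappa\,\phi(x))\big)\qquad\text{and}\qquad x\mapsto\big(x_1+\kappa\,\phi(x),x_2\big)$$

fix the corners and are $(1+\kappa)$-Lipschitz, so they define $\kappa$-slack layouts. The first moves the middle of the bottom side by $\sqrt\kappa/2$. The second moves every point at distance $\tau$ or more from the border by at least $\kappa\tau$. We do not claim that the bounds are optimal when $\kappa=0$.

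## IV. Comparison Study

We now show that the result depends both on the use of springs and on the roundness of the holes. In this section, beacons may be any nodes, and (A1)–(A3) are not assumed.

### A. MMSO vs. LSVM

Let $h(S,B)$ be the hop count from $S$ to a beacon $B$, and let $\mathrm{dist}_\Omega$ be the length of a shortest path in $\Omega$. Once trained, LSVM sees $S$ only through the vector $(h(S,B))_B$. We build a corridor in which this vector is ambiguous.

*Lemma 4.1 (A Blind Corridor):* There are four discs with disjoint closures, a bounded region $\Gamma$, a compact arc $\Sigma\subset\Gamma\setminus\{0\}$ and a continuous nonconstant function $\Phi$ on $\Sigma$ with the following property. Suppose that the four discs are holes of a field, and that the other holes and the border lie outside a fixed large disc about $0$. Then for every $B\in\Omega\setminus\Gamma$ there is a number $c_B$ such that

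$$\mathrm{dist}_\Omega(x,B)=\mathrm{dist}_\Omega(-x,B)=\Phi(x)+c_B\qquad(x\in\Sigma).$$

*Proof:* Let $D$ be the unit disc centered at $(3,1/2)$. The holes are $D$, $-D$, and two *walls* of radius $\Lambda$ centered at $(0,\pm(\Lambda+2))$. Let $\Gamma$ be the part of the field between the walls with $|x_1|<b$. Its two *gates* are the vertical segments between the walls at $x_1=\pm b$. We take $b$ large, and then $\Lambda$ so large that the gates lie in $|x_2|\le3$.

The lower tangent from $0$ to $D$ slopes downward, so it touches $D$ to the left of its lowest point $(3,-1/2)$. Fix a point $q$ on the short arc strictly between these two points.

Let $x$ be near $0$, and let $z$ be on the right gate. Consider first the plane with only $D$ removed. For large $b$, the segment $xz$ is nearly horizontal, meets $D$, and passes below its center. The shortest path from $x$ to $z$ is therefore the tangent–arc–tangent path below $D$. It leaves $D$ near the lowest point, so it passes through $q$.

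This path also avoids the other holes. Its first segment and its arc lie in the region $x_1>-1$, $|x_2|<2$. The tangent lines to the walls at the ends of the right gate tend to the lines $x_2=\pm2$ as $\Lambda\to\infty$. Thus both ends of the last segment lie between these tangent lines, and that segment misses the walls. Writing $\Phi(x)=\mathrm{dist}_\Omega(x,q)$, we conclude that

$$\mathrm{dist}_\Omega(x,z)=\Phi(x)+\mathrm{dist}_\Omega(q,z).$$

The configuration is symmetric under $x\mapsto-x$, and every path out of $\Gamma$ crosses a gate. Hence, for $x$ near $0$ and $B\notin\Gamma$,

$$\mathrm{dist}_\Omega(x,B)=\min\big\{\Phi(x)+\mathrm{dist}_\Omega(q,B),\ \Phi(-x)+\mathrm{dist}_\Omega(-q,B)\big\}. \tag{6}$$

Near $0$, the function $\Phi$ is smooth, $|\nabla\Phi|=1$, and the level curves are involutes of $\partial D$. Its Hessian at $0$ is $nn^T/\ell$, where $n$ is a unit vector orthogonal to $\nabla\Phi(0)$ and $\ell$ is the length of the tangent from $0$ to $D$. By the implicit function theorem, the equation $\Phi(x)=\Phi(-x)$ defines a smooth curve through $0$ tangent to $n$. On this curve,

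$$\Phi(x)=\tfrac12\big(\Phi(x)+\Phi(-x)\big)=\Phi(0)+\frac{(x\cdot n)^2}{2\ell}+O(|x|^4).$$

So the curve contains a compact arc $\Sigma$, close to $0$ but not containing it, on which $\Phi$ is nonconstant. Equation (6) gives the claim, with $c_B$ the smaller of $\mathrm{dist}_\Omega(\pm q,B)$. ■

*Theorem 4.2 (Hop Counts Need Many Beacons):* For every $n\ge1$ there is a round field with $4n$ holes such that, for every $k$, some $c>0$ has the following property. Suppose that $r\le c$ and $\delta\le cr^2$. Suppose that there are at most $k$ beacons, of which fewer than $n$ are in the interior of $Q$. Then two sensors at distance at least $c$ have identical hop-count vectors. Any estimate that depends on a sensor only through this vector has error at least $c/2$ at one of them.

*Proof:* Place $n$ scaled copies of the configuration of Lemma 4.1, with their surrounding discs disjoint and interior to $Q$. Some corridor contains no beacon. Take its center as the origin. Below, $C'$ depends only on the field.

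Let $S$ and $B$ be nodes, and let $d=\mathrm{dist}_\Omega(S,B)$. Replacing chords of holes by arcs shows that $d\le3$. Cut a shortest path into pieces of length at most $s=r-2\delta$, and move each cut point to its nearest node. This gives $h(S,B)\le\lceil d/s\rceil$. Conversely, for small $r$ a link crosses at most one hole, and it can be rerouted along the rim with length at most $r(1+C'r^2)$. This gives $h(S,B)\ge d/r-C'r$.

Now let $x\in\Sigma$, let $S$ be the node nearest to $x$ or to $-x$, and let $B$ be a beacon. Put $y_B=(\Phi(x)+c_B)/r$. The two bounds and Lemma 4.1 yield

$$y_B-\zeta\le h(S,B)\le\lceil y_B+\zeta\rceil,\qquad\zeta=C'(r+\delta/r^2).$$

If $y_B$ is farther than $\zeta$ from the integers, then $h(S,B)=\lceil y_B\rceil$ for both choices of $S$.

The set $\Phi(\Sigma)$ is an interval of positive length. For small $r$, the value $\Phi(x)/r$ therefore takes every residue modulo $1$. Each beacon excludes a set of residues of measure at most $2\zeta$, and $2k\zeta<1$ for small $c$. So some $x\in\Sigma$ works for all beacons at once. The nodes nearest to $x$ and $-x$ have the same vector, and their distance is at least $2\min_\Sigma|x|-2\delta\ge c$. ■

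With $n=1$ and $k=4$, four round holes already separate the two methods. Put the beacons at the corners and let $r$ and $\delta/r^2$ tend to $0$. The maximum error of LSVM stays bounded away from $0$, while that of every rest state of MMSO tends to $0$.

### B. Effect of hole shape

Menshikov et al. [15] observed that overlapping holes can destroy the tension in a membrane. Disjoint holes can do so too, if they are arranged like the blades of an iris. The next lemma shows that every shape but the disc can form such blades. It rests on an equal-tangents characterization of the circle, of a classical kind that we do not claim as new. The Fourier equation in its proof also appears in Gutkin's work [16].

*Lemma 4.3 (Three Blades):* Let $K$ be a nonempty bounded open convex set that is not a disc. Then $K$ can be translated so that:

- the origin is outside its closure;
- its rotations about the origin by $0$, $2\pi/3$ and $4\pi/3$ have disjoint closures;
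- it contains a closed segment that subtends an angle $2\pi/3+\gamma$ at the origin, with $0<\gamma<\pi/3$.

*Proof:* Let $H$ be the support function of $K$. For almost every $\theta$, the support line with outer normal $e_\theta$ touches $\overline K$ at the single point $z(\theta)=H(\theta)e_\theta+H'(\theta)e_{\theta+\pi/2}$.

Put $\beta=\pi/6$. The support lines with normals $e_{\theta\pm\beta}$ bound a wedge of angle $2\pi/3$ that contains $K$. The two contact points are equally far from its apex exactly when $(z(\theta+\beta)-z(\theta-\beta))\cdot e_\theta$ vanishes. This quantity equals

$$\cos\beta\,\big(H(\theta+\beta)-H(\theta-\beta)\big)-\sin\beta\,\big(H'(\theta+\beta)+H'(\theta-\beta)\big).$$

Its $l$th Fourier coefficient is $\mathrm i\hat H_l\big(\sqrt3\sin(l\pi/6)-l\cos(l\pi/6)\big)$. The bracket can vanish only if $\cos(l\pi/6)\ne0$ and $l=\sqrt3\tan(l\pi/6)\in\{0,\pm1,\pm3\}$. As $l=\pm3$ makes the cosine zero, this leaves $l\in\{0,\pm1\}$. Since $K$ is not a disc, $H$ has some other nonzero coefficient. So for some $\theta$ the contact points are unique and are at different distances from the apex.

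The apex is not in $\overline K$, since otherwise it would be both contact points. Take it as the origin. The three rotated copies lie in three wedges that tile the plane. Adjacent copies touch their common ray at different points, so the closures are disjoint.

Translate $K$ slightly in the direction $e_\theta$. The first two properties persist, and both contact points move out of the wedge. Two points of $K$ close to them span the required segment. ■

*Theorem 4.4 (Only Discs Work):* Let $K$ be as in Lemma 4.3, and let $n\ge1$. There are a field with $3n$ congruent holes similar to $K$ and a number $c>0$ with the following property. Suppose that $\delta\le r\le c$ and that fewer than $n$ beacons are in the interior of $Q$. Then some $0$-slack layout has a sensor with error at least $c$, even if every node on $\partial Q$ is a beacon.

*Proof:* Place $n$ scaled copies of the three-blade configuration in disjoint discs interior to $Q$, each centered at its own origin. One of these discs contains no beacon. Use polar coordinates $(t,\varphi)$ about its center.

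The three holes contain segments $I_0,I_1,I_2$. After rotating the coordinates, $I_j$ spans the angles $[\varphi_j,\varphi_{j+1}+\gamma]$, where $\varphi_j=2\pi j/3$. Every ray from the origin meets one or two of the segments. It meets both $I_{j-1}$ and $I_j$ when $\varphi\in[\varphi_j,\varphi_j+\gamma]$. They are disjoint, so the same one is nearer throughout this interval. By symmetry, and after reflecting the coordinates if necessary, the nearer one is $I_j$ for every $j$.

Define a map $T$ off the segments by

$$T(t,\varphi)=\begin{cases}(t,\varphi+\gamma)&\text{before the first segment on the ray,}\\(t,\varphi_j+\gamma)&\text{between }I_j\text{ and }I_{j-1},\\(t,\varphi)&\text{beyond the last segment on the ray.}\end{cases}$$

The middle formula agrees with the first at $\varphi=\varphi_j$ and with the last at $\varphi=\varphi_j+\gamma$. Thus $T$ is continuous off $I_0\cup I_1\cup I_2$. Each formula is 1-Lipschitz, being a rotation, a map $x\mapsto|x|e$, or the identity. So $T$ does not increase the distance between the ends of any segment that misses the $I_j$.

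The $I_j$ are at positive distance from $\Omega$, so for small $r$ no link meets them. Also, $T$ is the identity outside the chosen disc, so it fixes every beacon. Hence $p(S)=T(S)$ is a $0$-slack layout. It rotates a fixed hole-free neighborhood of the origin by $\gamma$. For small $c$, some node in this neighborhood therefore has error at least $c$. ■

This theorem exhibits a wrong rest state. It does not say from which starting layouts MMSO reaches one.

## V. Conclusion

We have shown that the one-sided springs of MMSO can localize a dense network from four corner beacons when the holes are round, $10r$ apart and clear of the border. The error bound is independent of the number of holes, and in a fixed field it becomes linear in $r+\delta/r$ away from the boundary. In the worst case, hop-count vectors need linearly many beacons on round fields, and the springs need linearly many for every other convex shape.

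The results are theoretical. We have run no simulations, the constants are not optimized, and the bound on the number of rounds is polynomial but large. It remains open whether the logarithm in Theorem 3.5 is needed, whether the $10r$ separation can be dropped, and whether the bounds survive random link failures.
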